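# A SHORT PROOF OF THE SLATER CONUNDRUM BY SPLITTING THE ORDER UNIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Ryan and Stern proved that an infinite dimensional Riesz space with an order unit carries a nonzero positive singular functional, provided that it is σ-order complete or has the projection property. We give a short, self-contained proof under the same hypotheses. We split the unit repeatedly into two disjoint parts, take the infimum of the parts that remain, and apply the Hahn–Banach theorem once. We also show that an order unit and the principal projection property do not suffice, which disproves a conjecture raised by those authors.

**Key words.** Riesz spaces, order units, singular functionals, duality theory

**AMS subject classifications.** 46A40, 46N10, 90C46

## 1. Introduction.

Slater's constraint qualification asks for an interior point of the positive cone of the constraint space. In a Riesz space such a point is an order unit. Martin, Ryan and Stern [5] showed that, in a broad class of infinite dimensional spaces, an order unit forces the dual to contain singular functionals. These functionals are not countably additive, so they cannot be read as lists of prices on individual constraints. The authors named this tension the *Slater conundrum*. We give a simpler proof of their main theorem.

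### 1.1. Motivation.

The whole argument can be seen in a sequence space.

**Example 1.1.** In $\ell_\infty$, let $e=(1,1,\dots)$ and let $u_n$ be the indicator of coordinate $2n-1$. Remove the $u_n$ from $e$ one at a time. The remainders $e-u_1-\dots-u_n$ decrease to the indicator $y$ of the even coordinates. Hence the vectors
$$x_n=y+u_1+\dots+u_n$$
increase to $e$. None of them is an order unit, because $x_n$ is disjoint from $u_{n+1}$.

Any linear functional $\psi$ satisfying $\psi(x)\le\limsup_k x(2k-1)$ is positive and equals $1$ at $e$. Yet it vanishes on each of the pieces $y,u_1,u_2,\dots$ that make up $e$. ◁

In a general space we need to cut the pieces $u_n$, to know that the remainders have an infimum, and to find a substitute for the upper limit. Each task takes a few lines.

### 1.2. Our Contributions.

Theorem 3.4 is the main theorem of [5] (Theorem 3.13 there) at full strength: an infinite dimensional Riesz space with an order unit that is σ-order complete or has the projection property admits a nonzero positive singular functional.

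We keep the outline of [5], which is to find non-units increasing to the unit and then a functional that vanishes on them. Both halves become simpler.

First, [5] starts from an arbitrary infinite disjoint sequence, supplied by [4, Proposition 26.10]. That sequence is unrelated to the unit and has to be repaired. The repair rescales and truncates its partial sums, invokes a theorem on countably generated bands [4, Theorem 28.3], and ends in three cases. We cut the disjoint sequence out of the unit itself, so neither cited result nor any repair is needed.

Second, [5] defines a functional on a linear span, checks that it is well defined and positive, and extends it by the Krein–Rutman theorem. It then extracts the singular part by decomposing the order dual. We write down one sublinear functional and observe that every linear functional below it is already positive and singular.

The shorter proof isolates the one place where the principal projection property is not enough, namely the existence of the infimum. Proposition 4.1 shows that, in spaces with that property and an order unit, an infimum of this kind is necessary as well as sufficient. Example 4.2 then disproves the conjecture in [5, Remark 3.14].

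### 1.3. Literature Review.

A second proof in [5, Appendix D], inspired by Wnuk [6], uses the theory of order continuous norms. It covers σ-order complete Banach lattices and order complete Riesz spaces.

More recently, Çevik [3, Theorem 5.1] showed that in an ordered Banach space with a closed normal cone, all continuous positive functionals are σ-order continuous exactly when the norm is. For $C(K)$ with $K$ compact Hausdorff, this happens exactly when $K$ is an almost P-space, by a theorem that [3] attributes to Veksler and to Hager and van Mill.

These results concern norm complete spaces. They do not apply directly to, for instance, the sequences with finitely many values, which have the projection property and an order unit. Our proof uses no norm or representation.

The devices we combine are classical. Repeated splitting is the usual way to find a disjoint sequence in an infinite Boolean algebra. Lemma 3.2 begins with the usual proof that a totally ordered Archimedean space has dimension at most one. The sublinear functional in Theorem 3.1 imitates Banach's construction of generalized limits. The projections in Proposition 4.1 are those of Freudenthal's spectral theorem; see [2, Proposition 2.7] for a recent use.

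Section 2 fixes terminology, Section 3 proves the main theorem, and Section 4 treats the principal projection property. Appendix A proves the two textbook implications between classes of Riesz spaces that we use.

## 2. Riesz Spaces.

Our definitions agree with those of [5]; see also [1, Chapter 8]. Let $E$ be a Riesz space and write $x^+=x\vee0$ and $x^-=(-x)\vee0$. The ideal generated by $a\ge0$ is
$$E_a=\{x: |x|\le Ma\text{ for some }M>0\}.$$
A vector $e>0$ is an *order unit* if $E_e=E$. The space is *Archimedean* if $a/n\downarrow0$ for every $a\ge 0$. It is *σ-order complete* if every nonempty countable set that is bounded above has a supremum, or equivalently if the same holds for lower bounds and infima.

Vectors are *disjoint*, written $x\perp y$, if $|x|\wedge|y|=0$. A *band* is an order closed ideal. The set $S^d$ of vectors disjoint from all members of a set $S$ is always a band. Two consequences are used below:

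- A vector disjoint from $z$ is disjoint from the band generated by $z$.
- A vector disjoint from some nonzero vector is not an order unit.

A band $B$ is a *projection band* if $E=B\oplus B^d$. The projections $P$ onto $B$ and $I-P$ onto $B^d$ are then both positive. The space has the *projection property* if all bands are projection bands. It has the *principal projection property* if all bands generated by one vector are projection bands.

Each of σ-order completeness and the projection property implies the principal projection property, which in turn implies the Archimedean property ([4, Theorem 25.1], or Appendix A).

The order bounded linear functionals form a Riesz space $E^\sim$ that contains all positive functionals. In it the Riesz–Kantorovich formula holds [1, Theorem 8.24]:
$$|\varphi|(v)=\sup\{\varphi(w):|w|\le v\}\qquad(v\ge0).\tag{2.1}$$
A functional $\varphi\in E^\sim$ is *σ-order continuous* if $\varphi(w_n)\to0$ whenever $|w_n|\le v_n$ and $v_n\downarrow0$. A functional in $E^\sim$ is *singular* if it is disjoint from every σ-order continuous one.

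We use the Hahn–Banach theorem in its basic form: every real-valued sublinear functional on a real vector space dominates a linear functional.

## 3. The Slater Conundrum.

We begin by passing from a sequence to a functional. The following is a form of [5, Theorem 3.8].

**Theorem 3.1.** *Let $E$ be a Riesz space with order unit $e$. Suppose that $0\le x_n\uparrow e$ and that no $x_n$ is an order unit. Then there is a positive singular functional $\psi$ with $\psi(e)=1$.*

*Proof.* Define
$$\rho(x)=\inf\{\lambda\in\mathbb R:\ x\le\lambda e+\mu x_n\text{ for some }\mu>0\text{ and some }n\}.$$
If $|x|\le Me$, then $\lambda=M$ is admissible. No $\lambda<-M$ is admissible, since $(-M-\lambda)e\le\mu x_n$ would make $x_n$ an order unit. So $\rho$ is real-valued. It is sublinear because the $x_n$ increase.

Take a linear $\psi\le\rho$. Since $\rho(x)\le0$ for $x\le0$, the functional $\psi$ is positive. Since $\rho(\pm e)\le\pm1$ and $\rho(x_n)\le0$, we get $\psi(e)=1$ and $\psi(x_n)=0$.

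Let $\varphi$ be σ-order continuous and put $\eta=\psi\wedge|\varphi|$. By (2.1), choose $w_n$ with $|w_n|\le e-x_n$ and $|\varphi|(e-x_n)\le\varphi(w_n)+1/n$. As $e-x_n\downarrow0$,
$$0\le\eta(e)\le\psi(x_n)+|\varphi|(e-x_n)\le\varphi(w_n)+1/n\longrightarrow0 .$$
A positive functional that vanishes at an order unit is zero. Hence $\eta=0$, and $\psi$ is singular. □

The sequence is built by iterating the next lemma.

**Lemma 3.2 (Splitting).** *Let $E$ have the principal projection property, and let $a>0$ satisfy $\dim E_a\ge2$. Then $a=b+c$ for disjoint vectors $b,c>0$ with $E_a=E_b+E_c$.*

*Proof.* Pick $x\in E_a$ that is not a multiple of $a$. The sets $\{t\in\mathbb R:x\le ta\}$ and $\{t\in\mathbb R:x\ge ta\}$ are nonempty and disjoint, and they are closed because $E$ is Archimedean. So they do not cover $\mathbb R$, and some $z=x-ta$ has $z^+\ne0$ and $z^-\ne0$.

Let $P$ project onto the band generated by $z^+$, and put $b=Pa$ and $c=(I-P)a$. These vectors are disjoint and lie between $0$ and $a$. By positivity, $P$ maps $E_a$ into $E_b$ and $I-P$ maps $E_a$ into $E_c$. Hence $E_a=E_b+E_c$. Also $z^+=Pz^+\in E_b$ and $z^-=(I-P)z^-\in E_c$, so $b$ and $c$ are nonzero. □

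**Theorem 3.3.** *Let $E$ be an infinite dimensional Riesz space with order unit $e$ that is σ-order complete or has the projection property. Then there are vectors $0\le x_n\uparrow e$, none of which is an order unit.*

*Proof.* Put $e_0=e$. Whenever $E_{e_{n-1}}$ is infinite dimensional, split $e_{n-1}$ by Lemma 3.2. At least one of the two parts generates an infinite dimensional ideal. Call it $e_n$ and call the other part $u_n$. For every $n$ this gives
$$e=u_1+\dots+u_n+e_n,\tag{3.1}$$
with positive, nonzero, pairwise disjoint summands.

The decreasing sequence $(e_n)$ has an infimum $y\ge 0$. Under σ-order completeness this is immediate. Under the projection property, let $P$ project onto $B=\{u_1,u_2,\dots\}^d$. Then $Pu_k=0$ for all $k$, so (3.1) gives $Pe=Pe_n\le e_n$. If $w$ is any lower bound of $(e_n)$, then $w^+\le e_n$ and $e_n\perp u_n$ for all $n\ge1$, so $w^+\in B$. Thus $w\le w^+=Pw^+\le Pe$, and $y=Pe$ is the infimum.

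Now set
$$x_n=y+u_1+\dots+u_n=e-(e_n-y).$$
Then $0\le x_n\uparrow e$. Since $0\le y\le e_{n+1}$, the vector $x_n$ is disjoint from $u_{n+1}\neq0$, so it is not an order unit. □

**Theorem 3.4 (Martin, Ryan and Stern [5, Theorem 3.13]).** *Let $E$ be an infinite dimensional Riesz space with an order unit. If $E$ is σ-order complete or has the projection property, then $E$ admits a nonzero positive singular functional.*

*Proof.* Apply Theorem 3.1 to the sequence from Theorem 3.3. □

## 4. The Principal Projection Property.

This section is not needed for Theorem 3.4. The splitting in (3.1) uses only the principal projection property, and we now show that the infimum is exactly what else is required. A *component* of $e$ is a vector $p$ with $p\wedge(e-p)=0$. The remainders $e_n$ in (3.1) are examples.

**Proposition 4.1.** *Let $E$ be a Riesz space with order unit $e$ and the principal projection property. Then $E$ admits a nonzero singular functional if and only if some strictly decreasing sequence of components of $e$ has an infimum in $E$.*

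*Proof.* ($\Leftarrow$) Let the components $e_n$ decrease strictly to $y$, and put $x_n=(e-e_n)+y$. Then $0\le x_n\uparrow e$. The nonzero vector $e_n-e_{n+1}$ lies below $e_n$, so it is disjoint from $e-e_n$. It also lies below $e-e_{n+1}$, so it is disjoint from $y\le e_{n+1}$. Hence $x_n$ is not an order unit, and Theorem 3.1 applies.

($\Rightarrow$) A nonzero singular functional $\varphi$ is not σ-order continuous, since it is not disjoint from itself. However, $|\varphi(w)|\le\varepsilon|\varphi|(e)$ whenever $|w|\le\varepsilon e$. So there are $v_n\downarrow0$ and $\varepsilon>0$ such that $z_n=(v_n-\varepsilon e)^+\neq0$ for all $n$.

Let $P_n$ project onto the band generated by $z_n$, and put $e_n=P_ne$. These components decrease, because the bands do. They are nonzero, because $z_n=P_nz_n\in E_{e_n}$. Finally, $P_n(v_n-\varepsilon e)=z_n\ge0$ gives $\varepsilon e_n\le P_nv_n\le v_n$, so $e_n\downarrow0$. Pass to a strictly decreasing subsequence. □

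The criterion can fail in infinite dimensions.

**Example 4.2.** Let $T$ be uncountable, and let $E$ consist of the real functions on $T$ that are constant off a finite set. With the pointwise order, $E$ is an infinite dimensional Riesz space with order unit $e=\mathbf 1_T$.

The space has the principal projection property. For $f\in E$, the set $A=\{f\ne0\}$ is finite or cofinite, and $|f|$ is bounded away from zero on $A$. So the ideal generated by $f$ is the band $\{\mathbf 1_{T\setminus A}\}^d$, and multiplication by $\mathbf 1_A$ projects onto it.

The components of $e$ are the indicators of finite and cofinite sets. If $\mathbf 1_{S_n}$ is a strictly decreasing sequence of components, then every $S_n$ is cofinite. Thus $S=\bigcap_nS_n$ has a countably infinite complement, and $S$ is uncountable.

Let $f\in E$ be a lower bound of this sequence. Then $f\le0$ on the infinite set $T\setminus S$, and therefore $f\le 0$ off a finite set. Choose $t\in S$ with $f(t)\le0$. The function $f+\mathbf 1_{\{t\}}$ is a larger lower bound, so the sequence has no infimum. By Proposition 4.1, $E$ has no nonzero singular functional. ◁

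**Remark 4.3.** Example 4.2 disproves the conjecture in [5, Remark 3.14] that the principal projection property suffices in Theorem 3.4. Its uniform closure is the space of [5, Example 3.5], which is known to have no nonzero singular functionals [7, Example 103.5]. The underlying fact is classical: on the finite–cofinite algebra of an uncountable set, every finitely additive probability is countably additive. What we add is the observation that the smaller space also has the principal projection property. ◁

## Appendix A. Two Standard Implications.

The projection property implies the principal projection property by definition. The other two implications quoted in Section 2 are parts of [4, Theorem 25.1]. We include proofs for completeness.

**Proposition A.1.** *A σ-order complete Riesz space has the principal projection property, and a Riesz space with the principal projection property is Archimedean.*

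*Proof.* For the first claim, let $B$ be the band generated by $z$, where we may assume $z\ge0$. Given $x\ge0$, put $s=\sup_n(x\wedge nz)\in B$ and $d=(x-s)\wedge z\ge 0$. Then
$$(x\wedge nz)+d\le x\wedge(n+1)z\le s$$
for all $n$, so $s+d\le s$ and $d=0$. Thus $x-s\in B^d$, and $E=B\oplus B^d$.

For the second claim, suppose $0\le nx\le v$ for all $n$. We must show that $x=0$. Let $P$ project onto the band generated by $x$. The set $\{w:n|w|\le v\text{ for all }n\}$ is a band containing $x$, so it contains $Pv$. Applying $P$ to $2Pv\le v$ gives $2Pv\le Pv$. Hence $0\le x=Px\le Pv\le0$. □
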